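# Testing a Product Law against Mixtures with Bounded Likelihood Ratios: A Dimension-Free Blowing-Up Lemma and Stein's Lemma at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a product law $P$ against an arbitrary mixture $Q$ of product laws. We assume either that, in each component, the likelihood ratio of each observation varies by a factor of at most $K$, or that $P$ is standard Gaussian and the components are white Gaussian with standard deviations in $[1/K,1]$. We prove a blowing-up lemma that does not involve the number of observations. Any test can be replaced by one whose acceptance probability, measured in Gaussian quantiles, gains $r$ under $P$ and at most $Kr$ under every component. The factor $K$ is optimal. It follows that, for fixed $K$ and a fixed false alarm level, the optimal error of the second kind satisfies $-\ln\beta=D+O(\sqrt D+1)$, where $D=D(P\|Q)$, however slowly $D$ grows. It also follows that vanishing Bayesian errors can be asymmetric in only one direction: at fixed priors, false alarms contribute at most $K+o(1)$ times as much as misses. A separate argument gives the estimate for $\beta$ when the single-observation likelihood ratios are only bounded below, which allows heavy-tailed components.

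## I. Introduction

For independent and identically distributed (IID) observations, the optimal error of the second kind decays at the rate given by the relative entropy, and the two Bayesian errors share one exponent [1, Ch. 11]. Fahs, Abou-Faycal and Issa [2] examined these rules for a Gaussian null and an isotropic Cauchy alternative, which is a mixture of IID laws. They found that $D(P_n\|Q_n)\sim\frac12\ln n$ and that the error of the second kind is of order $n^{-1/2}$. They also found that the Bayesian false alarm probability is smaller than the miss probability by a factor of order $\ln n$. Their findings raise two questions, the first of which they state in their conclusion.

1. Does $D(P_n\|Q_n)$ determine the error of the second kind even when it is not linear in $n$?
2. Is the direction of the Bayesian asymmetry a feature of the example, or a general law?

The same authors showed in [3] that the first answer is positive provided the log-likelihood ratio concentrates within $o(D)$ of its mean, a condition that has to be checked model by model. Clarke and Barron [4] treated smooth finite-dimensional mixtures by Laplace's method. Results for general mixtures and composite alternatives, such as [5] and [6], work at the scales $n$ and $\sqrt n$. The blowing-up lemma [7] and its refinement by reverse hypercontractivity [8] lose at least order $\sqrt n$ in the exponent, and so cannot resolve a divergence that grows more slowly than that.

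We answer both questions for a product null and an arbitrary mixture of product laws, under the bounds on the components stated in Section II. The mixing law may be infinite-dimensional and singular, and it may change with $n$.

- **A blowing-up lemma free of $n$.** For components with bounded likelihood ratios, and for Gaussian components, we find the optimal constant governing the cost of enlarging a test (Theorem 1).
- **A one-sided law for the Bayesian errors.** When that constant is at most $K$ for all components and the errors vanish, false alarms contribute at most $K+o(1)$ times as much as misses (Theorem 2).
- **Stein's lemma at every scale.** Under the same bound, $\sqrt{-2\ln\beta}$ is within a constant of $\sqrt{2D}$, and the constant depends only on $K$ and the false alarm level (Theorem 3). A similar estimate holds when the likelihood ratios are only bounded below (Theorem 4).

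Some assumption is needed, since Appendix B shows that the first answer is negative in full generality.

Two other lines of work are close to ours. For Gaussian location mixtures the likelihood ratio is log-convex, so Ehrhard's inequality [9] is available. For instance, the convexity theorem of W.-K. Chen [10] bounds the variance of the log-likelihood ratio by $2D$. We do not claim that case as new. The second line concerns Talagrand's convolution conjecture [11], proved in Gauss space in [12], [13] and on the Boolean cube in [15], following [14]; see also [16], [17]. These results bound the false alarm probability at large thresholds. They give no information at the thresholds near $e^{-D}$ that matter for Stein's lemma.

Our proofs borrow several ideas. Comparing a likelihood ratio test with its own translates is also a step in Shaposhnikov's argument [16]. Induction with the Gaussian isoperimetric function goes back to Bobkov [18]. The Gaussian case uses the semigroup method of Bakry and Ledoux [19] along Eldan's localization [20], and we integrate an infinitesimal inequality by an invariance argument of Nagumo type [21].

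Section II describes the models and Section III states the results. Section IV contains the proofs, and Section V concludes.

*Notations.* We write $\mu f=\int f\,d\mu$ and $u_+=\max(u,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $u\in[0,1]$ and $r\ge0$, let

$$\mathcal I(u)=\varphi\big(\Phi^{-1}(u)\big),\qquad T_r(u)=\Phi\big(\Phi^{-1}(u)+r\big),$$

extended by continuity to the endpoints. For $g>0$ and real $\lambda\ne0$, we put $\|g\|_\lambda=(\mathbb E g^\lambda)^{1/\lambda}$, where the expectation is under the null.

## II. Problem Formulation

Given $X=(X_1,\dots,X_n)$, with values in arbitrary measurable spaces, we decide between

$$H_0:\ X\sim P=P_1\otimes\cdots\otimes P_n,\qquad H_1:\ X\sim Q=\int W_s\,w(ds).$$

Here $w$ is any probability measure, and the components $W_s$ are product laws with jointly measurable densities with respect to $P$. We consider three models for a component $W$.

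**(M-i) Bounded likelihood ratios.** $dW/dP=\prod_i k_i(x_i)$, and a number $K_W\ge1$ satisfies $k_i(x)\le K_W\,k_i(x')$ for all $i,x,x'$.

**(M-ii) Gaussian components.** $P=\mathcal N(0,I_n)$ and $W=\mathcal N(m,K_W^{-2}I_n)$, with $m\in\mathbb R^n$ and $K_W\ge1$.

**(M-iii) Likelihood ratios bounded below.** $dW/dP=\prod_i k_i(x_i)$, with every $k_i\ge\delta$ for a given $\delta\in(0,1]$.

In (M-i) and (M-iii), $k_i$ is a probability density with respect to $P_i$. We call $Q$ a *$K$-mixture* if its components all satisfy (M-i), or all satisfy (M-ii), with $K_W\le K$.

A *test* is a measurable function $f$ with values in $[0,1]$, which gives the probability of deciding $H_0$. Its false alarm and miss probabilities are $P_F=1-Pf$ and $P_M=Qf$. Put

$$h=\frac{dQ}{dP},\qquad D=D(P\|Q)=-P\ln h,\qquad \beta(\varepsilon)=\min\{Qf:\ Pf\ge1-\varepsilon\}.$$

A likelihood ratio test (LRT) with threshold $\eta$ equals $1$ where $h<\eta$ and $0$ where $h>\eta$. Up to null sets, these are exactly the tests that maximize $\eta Pf-Qf$. Under priors $\pi_0,\pi_1>0$, the maximum a posteriori (MAP) detectors are the LRTs with $\eta=\pi_0/\pi_1$, and their error is $P_e=\pi_0P_F+\pi_1P_M$.

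## III. Main Results

**Theorem 1 (Dimension-free blowing-up).** *Let $\mathcal W$ be any family of laws that all satisfy (M-i), or all satisfy (M-ii). For every test $f$ and every $r\ge0$ there is a test $f_r$ such that*

$$Pf_r\ge T_r(Pf)\qquad\text{and}\qquad Wf_r\le T_{K_Wr}(Wf)\quad\text{for all }W\in\mathcal W. \tag{1}$$

*In neither model can the factor $K_W$ be replaced in general by a smaller one, even for $n=1$.*

One test $f_r$ serves all components at once. Moving the acceptance probability under $P$ from $0.01$ to $0.99$ requires $r<5$. If $Wf=e^{-E}$, the resulting loss in the exponent is $O(K_W\sqrt E)$, whatever the value of $n$. The test $f_r$ may be randomized, and our proof of its existence is not constructive.

The next theorem concerns the Bayesian formulation.

**Theorem 2.** *If $Q$ is a $K$-mixture, every LRT with threshold $\eta>0$ satisfies*

$$\eta\,\mathcal I(P_F)\le K\,\mathcal I(P_M). \tag{2}$$

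*Along any sequence of such problems with $K,\pi_0,\pi_1$ fixed and $P_e\to0$, the MAP detectors satisfy*

$$\limsup\frac{\pi_0P_F}{\pi_1P_M}\le K. \tag{3}$$

Thus $P_e=\Theta(P_M)$ along such sequences. No reverse inequality holds. For example, take equal priors, $P=P_1^{\otimes n}$ and $Q=\frac1nP+(1-\frac1n)V^{\otimes n}$, where $V\ne P_1$ is fixed and satisfies (M-i). Then $P_M\sim1/n$, while $P_F$ is exponentially small.

We turn to the Neyman–Pearson formulation.

**Theorem 3.** *If $Q$ is a $K$-mixture, then $D<\infty$ and, for every $\varepsilon\in(0,1)$,*

$$\Big|\sqrt{-2\ln\beta(\varepsilon)}-\sqrt{2D}\Big|\le K\big(|\Phi^{-1}(\varepsilon)|+4\big). \tag{4}$$

*In particular, for fixed $K$ and $\varepsilon$, we have $-\ln\beta(\varepsilon)=D+O(\sqrt D)$ along any sequence with $D\to\infty$.*

The order $\sqrt D$ cannot be improved, because a Gaussian shift has $\beta(\varepsilon)=\Phi(-\sqrt{2D}-\Phi^{-1}(\varepsilon))$. By the minimax theorem, (4) also holds for the worst-case miss probability over a family of components with $K_W\le K$. In that case $D$ is replaced by its infimum over finite mixtures from the family.

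**Corollary 1.** *If $Q$ is a $K$-mixture, then*

$$\tfrac12\min(\pi_0,\pi_1)\,e^{-D}\le P_e\le\exp\left(-\frac{(\sqrt{2D}-4K)_+^2}{2(K+1)^2}\right).$$

*For fixed $K$ and fixed priors, $P_e\to0$ if and only if $D\to\infty$.*

The lower bound is classical. Both exponents can be attained to first order: the lower bound by the example after Theorem 2, and the upper bound, for $K=1$, by a Gaussian shift.

The last theorem removes the upper bound on the likelihood ratios.

**Theorem 4.** *Suppose all components of $Q$ satisfy (M-iii) with the same $\delta$. Then $\operatorname{Var}_P(\ln h)\le128D/\delta$. Moreover, for $\varepsilon\in(0,1)$ and $\tau=\ln\frac{2}{\varepsilon(1-\varepsilon)}$,*

$$\big|\ln\beta(\varepsilon)+D\big|\le16\sqrt{\frac{D\tau}{\delta}}+\frac{65\,\tau}{\delta}. \tag{5}$$

### A. Examples

1. *Exchangeable alternatives.* Let $P$ be IID. Any prior on the densities lying between $\delta$ and $1/\delta$ gives a $\delta^{-2}$-mixture. No smoothness or entropy condition is needed.
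2. *Signals in Cauchy noise.* Let $P$ be IID standard Cauchy noise. Adding an independent signal with $|S_i|\le A$, and with any dependence between its coordinates, gives a $(1+A)^4$-mixture.
3. *Signals in Gaussian noise.* Let $P$ be the law of a standard Gaussian vector $N$, and let $0<\sigma\le1$. For any independent random vector $S$, the law of $S+\sigma N$ is a $(1/\sigma)$-mixture. This includes every mixture of Gaussian laws with covariances at least $\sigma^2I_n$.
4. *The isotropic Cauchy law.* This Gaussian scale mixture is a mixture of (M-ii) components with unbounded $K_W$, to which Theorem 1 applies directly. Theorems 2 and 3 apply, with $K=2$, after conditioning the scale to exceed $1/2$. A threshold on $\|X\|$ separates the discarded scales from $P$ with exponentially small errors.
5. *Heavy-tailed components.* Let $P$ be standard Gaussian, and let the components be products of Cauchy laws with bounded locations and with scales in a compact subset of $(0,\infty)$. Theorem 4 applies, although $D(Q\|P)=\infty$.

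Inequality (2) also contains Talagrand's bound. Using $\mathcal I\le(2\pi)^{-1/2}$, $\mathcal I(u)\ge u\,\Phi^{-1}(1-u)$ and Markov's inequality, we get for every $K$-mixture

$$P(h>\eta)\le\frac{K}{\sqrt{2\pi}\;\eta\,\Phi^{-1}(1-1/\eta)},\qquad\eta>2.$$

On the Boolean cube this recovers the result of [15], for which [16] has a better dependence on large $K$. Theorems 2 and 3 depend on keeping the factor $\mathcal I(P_M)$ that this estimate discards.

## IV. Technical Proofs

### A. Preliminaries

We use four standard facts.

**(F1)** $\mathcal I$ is concave and symmetric about $1/2$. It satisfies $\mathcal I\,\mathcal I''=-1$ on $(0,1)$, and $\mathcal I(u)\sim u\sqrt{2\ln(1/u)}$ as $u\to0$.

**(F2)** $\partial_rT_r(u)=\mathcal I(T_r(u))$. The map $T_r$ is increasing and concave, since $T_r'(u)=e^{-r\Phi^{-1}(u)-r^2/2}$.

**(F3)** If $N$ is a standard Gaussian vector and $0\le g\le1$, then $|\mathbb E[Ng(N)]|\le\mathcal I(\mathbb E g(N))$. Indeed, for a given mean, the left side is maximized by the indicator of a half-space.

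**(F4)** $\mathcal I(u)\le u\sqrt{2\ln(1/u)}$. To see this, note that $c=\mathcal I(u)/u$ is the mean of a standard normal variable conditioned on an upper tail of probability $u$. Jensen's inequality gives $e^{c^2}\le e^{c^2/2}/u$.

### B. An Inequality for Optimal Tests

**Lemma 1.** *Let $W_1,\dots,W_M$ all satisfy (M-i), or all satisfy (M-ii), with constants $K_1,\dots,K_M$. Let $\eta,w_1,\dots,w_M\ge0$, and let the test $f$ maximize $\eta Pf-\sum_jw_jW_jf$. Then*

$$\eta\,\mathcal I(Pf)\le\sum_jw_jK_j\,\mathcal I(W_jf). \tag{6}$$

In both cases we may assume $\eta>0$. Put $h=\sum_jw_j\,dW_j/dP$. After a change on a null set, $f=1$ wherever $h<\eta$ and $f=0$ wherever $h>\eta$. Equivalently,

$$(\eta-h(x))\,(f(x)-u)\ge0\qquad\text{for all }x\text{ and all }u\in[0,1]. \tag{7}$$

*Proof under (M-i).* We use induction on $n$, for all weights simultaneously. If $n=0$, then $f$ is a number. Either $f\in\{0,1\}$ or $\eta=\sum_jw_j$, and (6) holds in both cases.

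For $n\ge1$, let $k_j$ be the density of the first coordinate of $W_j$. For a value $x$ of that coordinate, let $p(x)$ and $q_j(x)$ be the means of the section $f(x,\cdot)$ under the remaining coordinates of $P$ and $W_j$. By (7), this section is optimal for the weights $w_jk_j(x)$. In particular, it does at least as well as any other section $f(x',\cdot)$:

$$\eta\,\big(p(x')-p(x)\big)\le\sum_jw_jk_j(x)\big(q_j(x')-q_j(x)\big). \tag{8}$$

For a probability measure $\mu$ on the first coordinate, define

$$\Psi(\mu)=\eta\,\mathcal I(\mu p)-\sum_jw_jK_j\,\mu(k_j)\;\mathcal I\!\left(\frac{\mu(k_jq_j)}{\mu(k_j)}\right).$$

The induction hypothesis says that $\Psi\le0$ at every point mass. We must prove that $\Psi(P_1)\le0$.

*Reduction to two points.* The value $\Psi(\mu)$ depends only on the mean of the bounded vector $(p,(k_j)_j,(k_jq_j)_j)$. The mean of a bounded finite-dimensional vector lies in the convex hull of its range, so it suffices to treat finitely supported $\mu$.

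Consider the polytope of probability measures on a given finite set with a given value of $\mu p$. On it the first term of $\Psi$ is constant. Since $(a,b)\mapsto a\,\mathcal I(b/a)$ is concave, $\Psi$ is convex there and attains its maximum at a vertex. A vertex is either a point mass or has two atoms $x_0,x_1$ with $\Delta p:=p(x_1)-p(x_0)>0$.

*The two-point case.* Let $\mu_t$ give mass $1-t$ to $x_0$ and mass $t$ to $x_1$. Write $\Psi(\mu_t)=U-V$, where $U=\eta\,\mathcal I(\mu_tp)$ and $V=\sum_jV_j$ is the sum in the definition of $\Psi$. Put

$$c_j=w_jK_j\,\frac{k_j(x_0)\,k_j(x_1)}{\mu_t(k_j)}\,\big|q_j(x_1)-q_j(x_0)\big|.$$

Since $\mu_t(k_j)\le K_jk_j(x_1)$, inequality (8) with $x=x_0$ and $x'=x_1$ gives

$$\sum_jc_j\ge\eta\,\Delta p. \tag{9}$$

If $a>0$ and $b$ are affine in $t$, then $(a\,\mathcal I(b/a))''=a\,\mathcal I''(b/a)\,((b/a)')^2$. For $a=\mu_t(k_j)$ and $b=\mu_t(k_jq_j)$, we have

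$$(b/a)'=\frac{k_j(x_0)k_j(x_1)\big(q_j(x_1)-q_j(x_0)\big)}{a^2}.$$

By (F1), for $0<t<1$,

$$U''=-\frac{(\eta\Delta p)^2}{U},\qquad V_j''=-\frac{c_j^2}{V_j}\quad\text{if }c_j>0,$$

and $V_j$ is affine if $c_j=0$. The Cauchy–Schwarz inequality and (9) now yield

$$(U-V)''\ge(\eta\Delta p)^2\left(\frac1V-\frac1U\right).$$

The right side is positive wherever $U>V$, so $U-V$ has no positive interior maximum. It is continuous on $[0,1]$ and nonpositive at both endpoints. Hence it is nonpositive throughout, which completes the induction. ∎

*Proof under (M-ii).* We may assume $0<Pf<1$. Write $W_j=\mathcal N(m_j,b_j^{-1}I_n)$ with $b_j=K_j^2$, and set $W_0=P$, $m_0=0$, $b_0=1$. For $t\ge0$ and $a\in\mathbb R^n$, let $e_{t,a}(x)=e^{\langle a,x\rangle-t|x|^2/2}$ and define

$$Z_j=W_je_{t,a},\qquad q_j=\frac{W_j(fe_{t,a})}{Z_j},\qquad g_j=\frac{|\nabla_aq_j|}{\mathcal I(q_j)},\qquad\kappa_j=\frac{b_j+t}{1+t}\ge1.$$

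The function $q_j$ is smooth with values in $(0,1)$. It is the mean of $f$ under

$$\mathcal N\!\left(\frac{b_jm_j+a}{b_j+t},\ \frac{I_n}{b_j+t}\right), \tag{10}$$

so (F3) gives $g_j^2\le1/(b_j+t)$. Consequently,

$$\frac{\partial_t\kappa_j}{\kappa_j}=-\frac{\kappa_j-1}{b_j+t}\le-(\kappa_j-1)\,g_j^2. \tag{11}$$

Put $U=\eta Z_0\,\mathcal I(q_0)$, $V_j=w_j\sqrt{\kappa_j}\,Z_j\,\mathcal I(q_j)$ and $V=\sum_{j\ge1}V_j$. The claim is that $U\le V$ at $(t,a)=(0,0)$.

The operator $\mathcal L=\partial_t+\frac12\Delta_a$ annihilates both $Z_j$ and $Z_jq_j$. It follows that $\mathcal L(Z_j\mathcal I(q_j))=\frac12Z_j\,\mathcal I''(q_j)|\nabla q_j|^2$. With (F1) and (11), this gives

$$\mathcal LU=-\tfrac12\,g_0^2\,U,\qquad\mathcal LV_j\le-\tfrac12\,\kappa_jg_j^2\,V_j. \tag{12}$$

Next apply (7) with $u=f(x+v)$, multiply by $e_{t,a}$, and integrate against $P$. By (10), the function

$$v\mapsto\eta Z_0(t,a)\,q_0\big(t,a+(1+t)v\big)-\sum_{j\ge1}w_jZ_j(t,a)\,q_j\big(t,a+(b_j+t)v\big)$$

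is maximal at $v=0$. Its gradient vanishes there, so $\eta Z_0\nabla q_0=\sum_{j\ge1}w_j\kappa_jZ_j\nabla q_j$. Therefore

$$U^2g_0^2\le\Big(\sum_{j\ge1}V_j\sqrt{\kappa_j}\,g_j\Big)^2\le V\sum_{j\ge1}\kappa_jg_j^2V_j.$$

Together with (12), this shows that $\mathcal L(U-V)\ge0$ wherever $U>V$.

Let $B_t$ be a standard Brownian motion in $\mathbb R^n$. Choose a convex $C^2$ function $\psi$ that vanishes on $(-\infty,0]$ and satisfies $0<\psi(u)\le u$ for $u>0$. By Itô's formula, $\psi((U-V)(t,B_t))$ is a local submartingale. It lies between $0$ and the martingale $\eta Z_0(t,B_t)$, so it is a submartingale.

Let $Y_t=tX+B_t$, with $X\sim P$ independent of $B$. The law of $Y_t$ has density $Z_0(t,\cdot)$ with respect to that of $B_t$. Hence

$$\psi\big((U-V)(0,0)\big)\le\mathbb E\left[\left(\frac{U-V}{Z_0}\right)_{\!+}(t,Y_t)\right]. \tag{13}$$

For $G\in L^1(P)$ we have $\mathbb E[G(X)\mid Y_t]\to G(X)$ in $L^1$ as $t\to\infty$. This holds for bounded Lipschitz $G$ because $Y_t/t\to X$, and it extends by density. At $(t,Y_t)$, the ratios $Z_j/Z_0$ and $Z_jq_j/Z_0$ are these conditional expectations for $G=dW_j/dP$ and $G=f\,dW_j/dP$. Since also $\kappa_j\to1$,

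$$\frac{U-V}{Z_0}(t,Y_t)\longrightarrow\big(\eta-h(X)\big)\,\mathcal I(f(X))=0$$

in probability. The positive part is bounded by $\eta$, so the right side of (13) tends to zero. Thus $U\le V$ at $(0,0)$. ∎

### C. The Blowing-Up Lemma; Proof

We prove (1) here. The optimality of the constant is shown in Appendix A.

If $Pf\in\{0,1\}$, take $f_r=f$. Otherwise $Wf\in(0,1)$ for every $W$, since $W$ and $P$ are equivalent. The tests form a weak-* compact subset of $L^\infty(P)$, and each constraint in (1) is weak-* closed. It therefore suffices to treat a finite family $W_1,\dots,W_M$.

Set $W_0=P$ and $K_0=1$. Let $\mathcal S\subset\mathbb R^{M+1}$ be the set of vectors $u$ for which some test $g$ satisfies

$$u_0\le Pg,\qquad u_j\ge W_jg\quad(1\le j\le M). \tag{14}$$

This set is closed and convex, being the sum of a compact convex set and a closed convex cone. Let $v_j(r)=T_{K_jr}(W_jf)$. We have $v(0)\in\mathcal S$, and we must show that $d(r)=\operatorname{dist}(v(r),\mathcal S)$ vanishes for all $r$.

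Fix $r$, let $u$ be the projection of $v=v(r)$ onto $\mathcal S$, and put $\nu=v-u$. The squared distance to a closed convex set is continuously differentiable, so (F2) gives

$$\tfrac12(d^2)'=\sum_{j=0}^M\nu_jK_j\,\mathcal I(v_j). \tag{15}$$

The point $u$ maximizes $\langle\nu,\cdot\rangle$ over $\mathcal S$. Hence $\nu_0\ge0$ and $\nu_j\le0$ for $j\ge1$. Moreover, a test $g$ that satisfies (14) for this $u$ maximizes $\sum_j\nu_jW_jg$, and $W_jg=u_j$ whenever $\nu_j\ne0$. Lemma 1, with $\eta=\nu_0$ and $w_j=-\nu_j$, gives

$$\sum_{j:\,\nu_j\ne0}\nu_jK_j\,\mathcal I(u_j)\le0.$$

By concavity, every chord of $\mathcal I$ with an endpoint at $v_j$ has slope at most $\mathcal I(v_j)/v_j$. Combining the last inequality with (15), we obtain

$$\tfrac12(d^2)'\le\sum_{j:\,\nu_j\ne0}K_j(v_j-u_j)\big(\mathcal I(v_j)-\mathcal I(u_j)\big)\le d^2\,\max_j\frac{K_j\,\mathcal I(v_j)}{v_j}.$$

The last factor is continuous in $r$, and $d(0)=0$. Grönwall's inequality gives $d\equiv0$. ∎

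### D. The Bayesian Detection Problem; Proof

Let $Q$ be a $K$-mixture. Integrating (1) over the components and using the concavity of $T_{Kr}$, we get for every test $f$

$$Pf_r\ge T_r(Pf),\qquad Qf_r\le T_{Kr}(Qf). \tag{16}$$

*Proof of Theorem 2.* If $f$ is an LRT with threshold $\eta$, its optimality and (16) give

$$\eta\big(T_r(Pf)-Pf\big)\le\eta\,(Pf_r-Pf)\le Qf_r-Qf\le T_{Kr}(Qf)-Qf.$$

Divide by $r$ and let $r\to0$. By (F2) and the symmetry of $\mathcal I$, we obtain (2).

Now suppose $P_e\to0$, and let $\eta=\pi_0/\pi_1$. Eventually $P_M>0$, since $P_M=0$ forces $P_F=1$. If (3) fails, then $P_F\ge K'P_M/\eta$ along a subsequence, for some $K'>K$. Both errors tend to zero, so (F1) gives

$$\eta\,\mathcal I(P_F)\ge\eta\,\mathcal I(K'P_M/\eta)\sim K'\,\mathcal I(P_M).$$

This contradicts (2). ∎

### E. The Neyman–Pearson Formulation; Proof

**Lemma 2.** *If $Q$ is a $K$-mixture, the function $R(z)=\sqrt{-2\ln\beta(\Phi(z))}$ is nondecreasing and $K$-Lipschitz on $\mathbb R$.*

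*Proof.* Since $h>0$, we have $0<\beta(\varepsilon)\le1-\varepsilon$ for $\varepsilon\in(0,1)$. We can thus write $\beta(\Phi(z))=\Phi(-y(z))$, with $y$ finite and nondecreasing.

Apply (16) to an optimal test at false alarm level $\Phi(z)$. The new test has level at most $\Phi(z-r)$ and miss probability at most $\Phi(-y(z)+Kr)$. Hence $y(z-r)\ge y(z)-Kr$, so $y$ is $K$-Lipschitz. By (F4), the derivative of $y\mapsto\sqrt{-2\ln\Phi(-y)}$ lies in $(0,1]$, and the lemma follows. ∎

*Proof of Theorem 3.* Let $h^*$ be the nonincreasing rearrangement of $h$ on $(0,1)$. By the Neyman–Pearson lemma,

$$\beta(\varepsilon)=\int_\varepsilon^1h^*(u)\,du,\qquad\text{while}\qquad D=-\int_0^1\ln h^*(u)\,du.$$

Let $Z$ be standard normal and put $\rho^2=\mathbb ER(Z)^2$, which is finite by Lemma 2. We compare $\rho$ first with $\sqrt{2D}$ and then with $R(z)$.

Since $\beta(u)\le h^*(u)$, we have $2D\le\rho^2$. In the other direction, differentiating $\beta(\Phi(z))=e^{-R(z)^2/2}$ gives

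$$h^*(\Phi(z))\,\varphi(z)\le KR(z)\,e^{-R(z)^2/2}\qquad\text{for almost every }z.$$

Take logarithms, average over $z=Z$, and use $\mathbb E\ln R(Z)\le\ln\rho$. This yields

$$2D\ge\rho^2-2\ln(K\rho)-\ln(2\pi e)\ge\rho^2-2K\rho-1\ge(\rho-K)^2-2K^2,$$

where we used $\ln u\le u-1$, $\ln(2\pi e)<3$ and $K\ge1$. Therefore

$$\sqrt{2D}\le\rho\le\sqrt{2D}+3K. \tag{17}$$

The triangle inequality in $L^2$ and Lemma 2 give

$$|R(z)-\rho|\le\big(\mathbb E(R(z)-R(Z))^2\big)^{1/2}\le K\sqrt{z^2+1}\le K(|z|+1).$$

Taking $z=\Phi^{-1}(\varepsilon)$ and using (17) proves (4). ∎

*Proof of Corollary 1.* The lower bound follows from the Bretagnolle–Huber inequality $P\min(1,h)\ge\frac12e^{-D}$ [22, Lemma 2.6]. For the upper bound we may assume that $t=(\sqrt{2D}-4K)/(K+1)$ is positive. By (4), $R(-t)\ge t$. The optimal test at level $\Phi(-t)$ therefore has both errors at most $e^{-t^2/2}$. ∎

### F. Heavy-Tailed Components; Proof

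Step (9) uses a two-sided bound on the likelihood ratios. Under (M-iii) we use a different induction, which compares positive and negative moments of $h$. Products and powers of vectors are taken entrywise.

**Lemma 3.** *Let $W_1,\dots,W_M$ satisfy (M-iii), let $0<\theta\le\frac12$, and put $\lambda=\delta\theta/32$. For $a\in(0,\infty)^M$ write $h_a=\sum_ja_j\,dW_j/dP$. Then, for all $a,b\in(0,\infty)^M$,*

$$\big\|h_{a^{1-\theta}b^\theta}\big\|_\lambda\le\|h_a\|_{-\lambda}^{1-\theta}\Big(\sum_jb_j\Big)^\theta. \tag{18}$$

*Proof.* For $n=0$ this is Hölder's inequality. For the induction step, normalize $\sum_jb_j=1$. Let $k(x)=(k_j(x))_j$ be the vector of first-coordinate densities, and let $h'_u$ be the analogue of $h_u$ on the other coordinates.

*Applying the induction hypothesis.* The function $G(u)=\|h'_u\|_{-\lambda}$ is homogeneous of degree one, has positive partial derivatives, and is concave by the reverse Minkowski inequality. Put $A(x)=G(ak(x))$ and $\nu(x)=\nabla G(ak(x))$. Then $G(u)\le\langle\nu(x),u\rangle$ for all $u$, with equality at $u=ak(x)$. The numbers $c_j(x)=a_j\nu_j(x)/A(x)$ therefore satisfy

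$$\sum_jc_j(x)k_j(x)=1,\qquad\sum_jc_j(x)k_j(x')\ge\frac{A(x')}{A(x)}. \tag{19}$$

For a positive vector $v$, apply the induction hypothesis to the pair $(v\nu^{-\theta},v\nu^{1-\theta})$, and bound $G$ by $\langle\nu,\cdot\rangle$. This gives $\|h'_v\|_\lambda\le\sum_jv_j\nu_j^{1-\theta}$. With $v=a^{1-\theta}b^\theta k(x)$, we get

$$\|h'_v\|_\lambda\le A(x)^{1-\theta}F(x),\qquad F(x)=\sum_jc_j(x)^{1-\theta}\,b_j^\theta\,k_j(x).$$

Since $\|A\|_{-\lambda}=\|h_a\|_{-\lambda}$, it remains to prove that

$$\|A^{1-\theta}F\|_\lambda\le\|A\|_{-\lambda}^{1-\theta}. \tag{20}$$

Let $\xi,\xi'$ be independent with law $P_1$, and define

$$\Delta=\mathbb E\sum_jk_j(\xi)\Big(\sqrt{c_j(\xi)}-\sqrt{b_j}\Big)^2.$$

We show that $F$ gains a factor $e^{-\theta\Delta}$, and that the fluctuations of $A$ cost at most a factor $e^{\theta\Delta}$.

*The gain.* For positive numbers $s,t$, the arithmetic–geometric mean inequality gives

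$$s^{1-\theta}t^\theta\le(1-2\theta)s+2\theta\sqrt{st}=(1-\theta)s+\theta t-\theta(\sqrt s-\sqrt t)^2.$$

By (19) and $\mathbb Ek_j(\xi)=1$, it follows that

$$\|F\|_1\le1-\theta\Delta\le e^{-\theta\Delta}. \tag{21}$$

*The cost.* Put $B(x)=\sum_jb_jk_j(x)$. The triangle inequality in $\ell^2$ with weights $k(x')$, together with (19), gives

$$\left(\sqrt{\frac{A(x')}{A(x)}}-\sqrt{B(x')}\right)_{\!+}^{2}\le\sum_jk_j(x')\Big(\sqrt{c_j(x)}-\sqrt{b_j}\Big)^2.$$

At $(x,x')=(\xi,\xi')$ the right side has mean at most $\Delta/\delta$, because $\mathbb Ek_j(\xi')=1\le k_j(x)/\delta$. The triangle inequality with weights $k(x)$ gives in the same way $\mathbb E(\sqrt{B(\xi)}-1)^2\le\Delta$. Hence the symmetric variable $Y=\ln(A(\xi')/A(\xi))$ satisfies

$$\mathbb E\big(e^{Y/2}-1\big)_+^2\le(1+\delta^{-1/2})^2\Delta\le4\Delta/\delta.$$

Let $p=2\lambda\le1$. For $y\ge0$ we have $\sinh(py/2)\le p\sinh(y/2)\le p(e^{y/2}-1)$. Thus

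$$\mathbb EA^p\;\mathbb EA^{-p}=\mathbb E\cosh(pY)=1+4\,\mathbb E\sinh^2(pY_+/2)\le1+\frac{16p^2\Delta}{\delta}.$$

As $16p/\delta=\theta$, we conclude that

$$\|A\|_{2\lambda}\le e^{\theta\Delta}\|A\|_{-2\lambda}\le e^{\theta\Delta}\|A\|_{-\lambda}. \tag{22}$$

By the Cauchy–Schwarz inequality and the monotonicity of power means, $\|A^{1-\theta}F\|_\lambda\le\|A\|_{2\lambda}^{1-\theta}\|F\|_1$. Inequalities (21) and (22) now give (20). ∎

*Proof of Theorem 4.* For a finite mixture, take both $a$ and $b$ in (18) to be its weights. This gives

$$\|h\|_\lambda\le\|h\|_{-\lambda}^{1-\theta}. \tag{23}$$

A general $h$ is an $L^1(P)$ limit of finite mixtures, as one sees by sampling components independently from $w$ and applying the law of large numbers. All these densities are at least $\delta^n$, and $u\mapsto u^{\pm\lambda}$ is Lipschitz on $[\delta^n,\infty)$. So (23) holds for every mixture, and $D\le n\ln(1/\delta)$ is finite.

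Jensen's inequality gives $\ln\|h\|_{-\lambda}\le-D\le\ln\|h\|_\lambda$. Combining this with (23), we obtain

$$\ln\|h\|_\lambda\le-D+\theta D,\qquad\ln\|h\|_{-\lambda}\ge-\frac D{1-\theta}\ge-D-2\theta D.$$

With $L=64/\delta$, these bounds imply

$$\ln\mathbb E\,e^{\lambda(\ln h+D)}\le L\lambda^2D\qquad\text{for all }|\lambda|\le1/L.$$

Letting $\lambda\to0$ proves the variance bound.

Now put $u=2\sqrt{LD\tau}+L\tau$. Markov's inequality with $|\lambda|=\min(\sqrt{\tau/(LD)},1/L)$ shows that each of the events $\{\ln h>-D+u\}$ and $\{\ln h<-D-u\}$ has $P$-probability at most $e^{-\tau}$.

Since $e^{-\tau}\le\varepsilon$, the test that accepts $H_0$ when $\ln h\le-D+u$ is feasible, so $\beta(\varepsilon)\le e^{-D+u}$. Conversely, every feasible test satisfies

$$Qf\ge e^{-D-u}\big(1-\varepsilon-e^{-\tau}\big)\ge e^{-D-u-\tau}.$$

These two bounds give (5). ∎

## V. Conclusion

The two phenomena observed in [2] reflect general properties of testing a product law against a mixture of product laws.

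1. For $K$-mixtures, and for mixtures whose likelihood ratios are bounded below by $\delta$, the relative entropy determines $-\ln\beta(\varepsilon)$ up to $O(\sqrt D+1)$. The implied constant depends only on $\varepsilon$ and on $K$ or $\delta$. The concentration condition of [3] is therefore automatic in these classes when $D\to\infty$.
2. For $K$-mixtures with fixed priors and vanishing errors, the Bayesian error is always of the order of the miss probability. False alarms can be much rarer than misses, but they cannot be much more frequent.
3. For $K$-mixtures, both statements follow from one blowing-up inequality with an optimal constant.

We leave open an explicit construction of the enlarged test, and the extension of Theorem 1 to null hypotheses with memory.

## Appendix A. Optimality of the Constant

Fix $K\ge1$ and suppose that (1) always holds with a factor $K'$ in place of $K_W=K$. We show that $K'\ge K$, using $n=1$.

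*Model (M-i).* On $\{0,1\}$, let $P(\{0\})=u$. Let $W$ have density $c/K$ at $0$ and $c$ at $1$, where $c=(1-u+u/K)^{-1}$. Take $f=\mathbf 1_{\{0\}}$. Every test $g$ satisfies $Wg-Wf\ge c\,(Pg-Pf)$. Applying this to $g=f_r$, dividing by $r$ and letting $r\to0$, we get

$$K'\,\mathcal I(cu/K)\ge c\,\mathcal I(u).$$

As $u\to0$ we have $c\to1$, and (F1) gives $K'\ge K$.

*Model (M-ii).* Take $f=\mathbf 1_{(-\infty,0]}$ and the family $W_m=\mathcal N(m,K^{-2})$, $m\in\mathbb R$. Fix $r>0$ and put $x_0=K'r/K$. The assumed bound reads $W_mf_r\le W_m((-\infty,x_0])$, and so

$$\int_{x>x_0}f_r(x)\,e^{K^2m(x-x_0)-K^2x^2/2}\,dx\le\int_{x\le x_0}e^{K^2m(x-x_0)-K^2x^2/2}\,dx.$$

Letting $m\to\infty$ shows that $f_r=0$ almost everywhere on $(x_0,\infty)$. Then $\Phi(r)\le Pf_r\le\Phi(x_0)$, which gives $K'\ge K$. ∎

## Appendix B. Failure Without the Assumptions; Examples

### A. Example 1: No Uniform Bound on the Components

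Let $P$ be uniform on $[0,1]^n$, and let $a_n\to\infty$. Let $Q$ be IID, with a density that equals $e^{-a_n}$ on $[0,1/n]$ and is constant elsewhere. Then $D=a_n-1+o(1)$, which is finite and tends to infinity.

With $P$-probability tending to $1/e$, no observation falls in $[0,1/n]$, and on that event $h\ge1$. Hence $\liminf\beta(\varepsilon)\ge1/e-\varepsilon$. For $\varepsilon<1/e$, the error of the second kind does not tend to zero.

### B. Example 2: Bounded Conditional Likelihood Ratios

Let $P$ be uniform on $\{0,1\}^n$. Under $Q$, let $X_1$ be a fair bit. Let the other coordinates be independent fair bits if $X_1=0$, and independent Bernoulli$(1/3)$ bits if $X_1=1$.

The likelihood ratio of each observation given the previous ones lies in $[2/3,4/3]$, and $D$ grows linearly in $n$. Yet $h=1$ on $\{X_1=0\}$, so $\beta(\varepsilon)\ge\frac12-\varepsilon$. The mixture structure therefore cannot be replaced by bounds on conditional likelihood ratios.
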